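# Communication for Omniscience by One Minimum-Norm Base per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum sum-rate in communication for omniscience among a set $V$ of users can be read off the principal sequence of partitions (PSP) of the entropy function. Ding, Sadeghi and Rakotoarivelo proved a strict strong map property and used it to compute the PSP, with a rate vector for every sum-rate estimate, in $O(|V|\cdot\mathrm{SFM}(|V|))$ time. Here $\mathrm{SFM}$ is the running time of a submodular function minimization algorithm whose parametric version is equally fast, such as that of Fleischer and Iwata. We give short proofs of both results for any submodular function given by a value oracle. The strong map property follows from one inequality. For the complexity bound, we write a rate vector in closed form from the PSP of the users already processed. Adding a user then takes a single weighted minimum-norm base computation on fewer than $3|V|$ elements, used as a black box.

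## I. Introduction

In *communication for omniscience* (CO), each user in a finite set $V$ holds one component of a random source, and the users broadcast messages until all of them know every component. Csiszár and Narayan [2] characterized the achievable rates and showed that the least total rate determines the secret key capacity. This rate is a critical point of the *principal sequence of partitions* (PSP) [3] of the entropy function [4]. The PSP also gives the strength of a network and solves several clustering problems [5], [6].

The classical decomposition method finds the PSP by $O(|V|^2)$ calls of submodular function minimization (SFM) [3], [5]. The agglomerative method of Chan, Al-Bashabsheh and Zhou [6] uses $O(|V|^2)$ minimum-norm bases. For graphs, Kolmogorov [7] showed that $|V|$ parametric maximum flows suffice.

Ding, Sadeghi and Rakotoarivelo [1] treated all submodular functions. Their main theorem [1, Theorem III.5] says that the functions minimized by the CoordSatCap algorithm of [4] form a strict strong map in the sum-rate estimate $\alpha$. From it they derive an algorithm that handles all $\alpha$ in $O(|V|\cdot\mathrm{SFM}(|V|))$ time. Most of the work lies in this derivation, because the functions are only piecewise linear in $\alpha$ and their domains change with $\alpha$. The authors design a recursive search for the critical points and implement it inside the push-relabel algorithm of Fleischer and Iwata [10].

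### A. Contributions

We reprove the strong map theorem and the complexity bound, for every submodular function and every ordering of the users. The strong map theorem is reduced to one inequality (Theorem III.1). The complexity bound rests on two short lemmas.

- The PSP of the users processed so far yields an explicit base of the Dilworth truncation for every $\alpha$, with one term for each block (Lemma III.2).
- Each term can be represented by one auxiliary element. Adding a user then becomes a problem that is linear in $\alpha$ and has a fixed ground set (Lemma III.3).

The outputs of the algorithm in [1] are therefore obtained from $|V|-1$ weighted minimum-norm bases (Theorem III.5). The only result used without proof is Theorem II.4, the classical theorem on such bases, which does not involve partitions.

As in [1], the time bound refers to an SFM algorithm with an equally fast parametric version. We do not claim it for an arbitrary SFM algorithm, such as the recent one in [15].

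### B. Organization

Section II fixes the notation and proves the standard facts we need about partitions. Section III proves the main results. Section IV compares the argument with earlier ones and identifies the ideas it borrows.

## II. System Model

Let $n=|V|>1$. User $j$ observes i.i.d. copies of a discrete random variable $\mathsf Z_j$, and $H(X)$ denotes the entropy of $(\mathsf Z_j:j\in X)$. We write $x(X)=\sum_{j\in X}x_j$, $X+v=X\cup\{v\}$ and $t^+=\max\{t,0\}$. The $j$th unit vector is $\chi_j$.

### A. Minimum Sum-rate Problem

A rate vector $y\in\mathbb R^V$ is *achievable* [2] if

$$y(X)\ge H(V)-H(V\setminus X)\qquad\text{for all }X\subsetneq V. \tag{1}$$

In the asymptotic model, one seeks the minimum $R_{\rm ACO}(V)$ of $y(V)$ subject to (1), and a vector attaining it. In the non-asymptotic (finite linear source) model, $H$ is integer-valued and $y$ must be integral. The minimum is then denoted by $R_{\rm NCO}(V)$.

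### B. Existing Results

The material in this subsection is known [3], [4], [9], [11]. We include proofs of the three lemmas so that the whole argument can be checked here.

#### 1) Dilworth Truncation

Let $f:2^V\to\mathbb R$ be submodular, that is, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. In CO, $f=H$. For real $\alpha$, nonempty $X,U\subseteq V$, and $\mathcal P$ in the set $\Pi(U)$ of partitions of $U$, put

$$f_\alpha(X)=f(X)-f(V)+\alpha,\qquad f_\alpha[\mathcal P]=\sum_{C\in\mathcal P}f_\alpha(C),\qquad \hat f_\alpha(U)=\min_{\mathcal P\in\Pi(U)}f_\alpha[\mathcal P].$$

The function $\hat f_\alpha$ is the *Dilworth truncation*. The following terms refer to a fixed $\alpha$.

- A partition attaining $\hat f_\alpha(U)$ is *optimal*.
- For $x\in\mathbb R^U$, the *slack* of a nonempty $X\subseteq U$ is $f_\alpha(X)-x(X)$. A set with zero slack is *tight*.
- The vector $x$ is *feasible* if no slack is negative. It is a *base of $U$* if, in addition, $x(U)=\hat f_\alpha(U)$.

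**Lemma II.1 (tight sets).** *Let $x\in\mathbb R^U$ be feasible.*

*(a) We have $x(U)\le\hat f_\alpha(U)$. A partition $\mathcal P$ of $U$ consists of tight sets if and only if $x$ is a base and $\mathcal P$ is optimal.*

*(b) If two tight sets intersect, their union and intersection are tight.*

*Proof.* Part (a) holds because $f_\alpha[\mathcal P]-x(U)$ is the sum of the slacks of the blocks. In (b), the slacks of the union and the intersection are nonnegative, and their sum is at most zero by submodularity. ∎

**Lemma II.2 (adding a user).** *Let $x$ be a base of $U$, let $\mathcal P$ be an optimal partition of $U$, and let $v\in V\setminus U$. Let $S$ minimize*

$$f(X+v)-x(X)\qquad\text{over }X\subseteq U. \tag{2}$$

*Then setting $x_v=f_\alpha(S+v)-x(S)$ gives a base of $U+v$. Merging $v$ and all blocks of $\mathcal P$ that meet $S$ into one block gives an optimal partition of $U+v$. The union $S'$ of these blocks also minimizes (2).*

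*Proof.* The slack of $X+v$ is the value of (2) at $X$ minus its value at $S$. So the extended vector is feasible and $S+v$ is tight. The blocks of $\mathcal P$ are tight, so $S'+v$ is tight by Lemma II.1(b). Hence $S'$ is a minimizer, and the new partition consists of tight sets. Apply Lemma II.1(a). ∎

Starting from a singleton, we see in particular that every nonempty $U$ has a base.

#### 2) Principal Sequence of Partitions

As a function of $\alpha$, $\hat f_\alpha(U)$ is the minimum of finitely many lines with slopes $|\mathcal P|\in\{1,\dots,|U|\}$. It is therefore concave and has at most $|U|$ linear pieces. The first piece belongs to the partition into singletons and the last to $\{U\}$. The breakpoints are the *critical points* of $U$.

**Lemma II.3.** *For each $\alpha$ there is a finest optimal partition $\mathcal Q_{\alpha,U}$ of $U$. It is constant on each piece, with the left endpoint excluded and the right endpoint included, and it becomes coarser as $\alpha$ increases. If $\alpha$ is not critical, it is the only optimal partition, and the slope of $\hat f_\alpha(U)$ is $|\mathcal Q_{\alpha,U}|$.*

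*Proof.* Let $\mathcal P$ be a partition whose line forms a given piece. Take $\alpha$ in that piece, other than its left endpoint, and let $\mathcal P'$ be optimal at $\alpha$. Comparing slopes shows that no optimal partition has more blocks than $\mathcal P$. The common refinement of $\mathcal P$ and $\mathcal P'$ is optimal, by Lemma II.1 applied to any base. It must therefore equal $\mathcal P$, so $\mathcal P$ refines $\mathcal P'$.

In the interior of the piece, the two lines have equal slopes, which forces $\mathcal P'=\mathcal P$. At the right endpoint we may take $\mathcal P'$ to be the partition of the next piece, which is thus coarser. ∎

This chain of partitions, with its critical points, is the PSP of $U$.

#### 3) CoordSatCap Algorithm

Fix an ordering $\Phi=(\phi_1,\dots,\phi_n)$ of $V$ and let $V_i=\{\phi_1,\dots,\phi_i\}$. For a given $\alpha$, CoordSatCap [4], [1, Algorithm 1] starts from $r_{\alpha,\phi_1}=f_\alpha(\{\phi_1\})$ and $\mathcal P_{\alpha,1}=\{\{\phi_1\}\}$.

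In iteration $i\ge2$, let $v=\phi_i$. Let $\mathcal L_\alpha$ be the lattice of sets $X+v$ in which $X$ is a possibly empty union of blocks of $\mathcal P_{\alpha,i-1}$. The algorithm finds the smallest minimizer $S+v$ of the submodular function

$$g_\alpha(X+v)=f(X+v)-r_\alpha(X),\qquad X+v\in\mathcal L_\alpha .$$

This is the function $f_\alpha-r_\alpha$ of [1], where $r_{\alpha,v}$ has the provisional value $\alpha-f(V)$. The algorithm then sets $r_{\alpha,v}=f_\alpha(S+v)-r_\alpha(S)$ and forms $\mathcal P_{\alpha,i}$ by making $S+v$ one block.

By Lemma II.2, restricting (2) to unions of blocks of an optimal partition does not change its minimum. Induction thus shows that $r_\alpha$ restricted to $V_i$ is a base and that $\mathcal P_{\alpha,i}$ is optimal. In particular, the output vector is determined by

$$r_\alpha(V_i)=\hat f_\alpha(V_i),\qquad i=1,\dots,n. \tag{3}$$

#### 4) Minimum-Norm Base

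Let $\rho$ be a submodular function on the subsets of an $N$-element set $E$, with $\rho(\emptyset)=0$. Let $w\in\mathbb R^E$ be positive. The *weighted minimum-norm base*, also called the lexicographically optimal base, is the vector $z$ that minimizes $\sum_e z_e^2/w_e$ subject to $z(Z)\le\rho(Z)$ for all $Z\subseteq E$ and $z(E)=\rho(E)$.

**Theorem II.4.**

*(a) (Fujishige [8], [9]) For every real $\alpha$, the set $\{e\in E:z_e<\alpha w_e\}$ minimizes $\rho(Z)-\alpha w(Z)$ over $Z\subseteq E$.*

*(b) (Fleischer and Iwata [10]) The vector $z$ can be computed with $O(N^7)$ evaluations of $\rho$ and $O(N^8)$ arithmetic operations. These are also the bounds for one run of their SFM algorithm.*

We write $\mathrm{SFM}(N)$ for the running time in (b). It may be replaced by the polynomial time bound of any other SFM algorithm whose parametric version finds $z$ within that bound. Arithmetic is exact, and an evaluation of $f$ is charged at least $n$ operations.

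## III. Parametric Approach

### A. Strong Map Property

**Theorem III.1 ([1, Theorem III.5]).** *Let $f$ be submodular and let $\alpha<\beta$. In every iteration of CoordSatCap, $g_\alpha$ and $g_\beta$ form a strict strong map. That is,*

$$g_\alpha(B)-g_\alpha(A)>g_\beta(B)-g_\beta(A)\qquad\text{for all }A\subsetneq B\text{ in }\mathcal L_\alpha\cap\mathcal L_\beta .$$

*Proof.* In iteration $i$, the set $B\setminus A$ is a union of $k\ge1$ blocks $C_1,\dots,C_k$ of $\mathcal P_{\beta,i-1}$. These blocks are tight for $r_\beta$, and $r_\alpha$ is feasible at $\alpha$. So the left side minus the right side equals

$$\sum_{l=1}^k\big(r_\beta(C_l)-r_\alpha(C_l)\big)\ \ge\ \sum_{l=1}^k\big(f_\beta(C_l)-f_\alpha(C_l)\big)=k(\beta-\alpha)>0. \qquad ∎$$

The restriction to unions of blocks matters, since a single coordinate of $r_\alpha$ can decrease with $\alpha$ [1, Example III.8]. However, Lemma II.2 accepts any base. We now choose one whose coordinates all increase.

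### B. A Base in Closed Form

From here on we assume that $f$ is nondecreasing, as $H$ is. This loses no generality. Let $M=\max_j(f(V\setminus\{j\})-f(V))^+$. Then $f'(X)=f(X)+M|X|$ is nondecreasing by submodularity, and $f'_{\alpha+Mn}(X)=f_\alpha(X)+M|X|$. Passing to $f'$ thus shifts $\alpha$ by $Mn$ and each rate by $M$, and preserves the optimal partitions.

For $\alpha\le0$ and $j\in X$, we now have $f_\alpha(\{j\})\le\min\{0,f_\alpha(X)\}$. Hence $\sum_{j\in X}f_\alpha(\{j\})\le f_\alpha(X)$, and the partition of any set into singletons is optimal. It remains to treat $\alpha>0$.

Fix a nonempty $U\subseteq V$ and let $m=|U|$. Let $\mathcal C$ be the family of blocks, other than $U$ itself, that occur in the PSP of $U$. Since the partitions form a chain, $|\mathcal C|\le2m-2$. For the same reason, each $C\in\mathcal C$ has a *lifetime*: there are $0\le b_C\le d_C<\infty$ such that, for $\alpha>0$,

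$$C\in\mathcal Q_{\alpha,U}\iff b_C<\alpha\le d_C .$$

Singletons have $b_C=0$. Choose any representative $j_C\in C$ for each $C\in\mathcal C$, and define the positive weights

$$w_j=\frac1m\quad(j\in U),\qquad w_C=1-\frac{|C|}m\quad(C\in\mathcal C).$$

Let the rate of every user grow at speed $1/m$, and let each block add speed $w_C$ to its representative during its lifetime:

$$x_\alpha=\sum_{j\in U}\Big(f_0(\{j\})+\frac\alpha m\Big)\chi_j+\sum_{C\in\mathcal C}w_C\big[(\alpha-b_C)^+-(\alpha-d_C)^+\big]\chi_{j_C}. \tag{4}$$

At a noncritical $\alpha>0$, all coordinates of $x_\alpha$ have positive slopes, and the slopes in each block of $\mathcal Q_{\alpha,U}$ sum to one.

**Lemma III.2.** *If $f$ is nondecreasing and submodular, then $x_\alpha$ is a base of $U$ at every $\alpha\ge0$.*

*Proof.* Since $\hat f_\alpha\le f_\alpha$, it suffices to show that $x_\alpha(Y)\le\hat f_\alpha(Y)$ for nonempty $Y\subseteq U$, with equality for $Y=U$. Both sides are continuous and piecewise linear in $\alpha$, and they agree at $\alpha=0$. We compare their slopes at a point $\alpha>0$ that is critical for neither $U$ nor $Y$.

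The right side has slope $|\mathcal Q_{\alpha,Y}|$. The slope of the left side is at most the number of blocks of $\mathcal Q_{\alpha,U}$ that meet $Y$, with equality for $Y=U$.

Start from $\mathcal Q_{\alpha,Y}$ and add the users of $U\setminus Y$ one at a time by Lemma II.2. No block is ever split, and the result is the unique optimal partition $\mathcal Q_{\alpha,U}$. So at most $|\mathcal Q_{\alpha,Y}|$ of its blocks meet $Y$. ∎

### C. Parametric Algorithm

To add a user $v\notin U$, we must solve (2) with $x=x_\alpha$ for all $\alpha>0$. Take the ground set $E=U\sqcup\mathcal C$ with the weights $w$ above. The user $j$ and the block $\{j\}$ count as different elements. For $X\subseteq U$ and $\mathcal A\subseteq\mathcal C$, define

$$\rho(X\sqcup\mathcal A)=f(X+v)-f(\{v\})-x_0(X)+\sum_{C\in\mathcal A:\,j_C\in X}w_Cb_C+\sum_{C\in\mathcal A:\,j_C\notin X}w_Cd_C . \tag{5}$$

This function does not depend on $\alpha$.

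**Lemma III.3.** *The function $\rho$ is submodular and $\rho(\emptyset)=0$. Let $z$ be its minimum-norm base for the weights $w$. Then, for every $\alpha>0$, the set*

$$S_\alpha=\{j\in U:mz_j<\alpha\}$$

*minimizes $f(X+v)-x_\alpha(X)$ over $X\subseteq U$.*

*Proof.* Clearly $\rho(\emptyset)=0$. The two sums in (5) equal the modular function $\sum_{C\in\mathcal A}w_Cb_C$ plus the cut function of a digraph, with an arc of capacity $w_C(d_C-b_C)\ge0$ from each $C$ to $j_C$. So $\rho$ is submodular.

Fix $X$ and minimize $\rho-\alpha w$ over $\mathcal A$. Each $C$ can be decided separately. It contributes $-w_C(\alpha-b_C)^+$ if $j_C\in X$, and $-w_C(\alpha-d_C)^+$ otherwise. By (4),

$$\min_{\mathcal A\subseteq\mathcal C}\,(\rho-\alpha w)(X\sqcup\mathcal A)=f(X+v)-x_\alpha(X)-f(\{v\})-\sum_{C\in\mathcal C}w_C(\alpha-d_C)^+ .$$

The last two terms do not depend on $X$. So if $Z$ minimizes $\rho-\alpha w$, then $Z\cap U$ minimizes $f(X+v)-x_\alpha(X)$. Take $Z$ from Theorem II.4(a). ∎

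> **Algorithm 1.** *Input:* a nondecreasing submodular function $f$ and an ordering $\Phi$.
>
> 1. Set $\mathcal Q_{\alpha,V_1}=\{\{\phi_1\}\}$ and $r_{\alpha,\phi_1}=f_\alpha(\{\phi_1\})$ for all $\alpha$.
> 2. For $i=2,\dots,n$, with $U=V_{i-1}$ and $v=\phi_i$:
>    - (a) Read the blocks and their lifetimes from the PSP of $U$.
>    - (b) Compute the weighted minimum-norm base $z$ of (5).
>    - (c) For $\alpha>0$, form $\mathcal Q_{\alpha,V_i}$ by merging $v$ with the blocks of $\mathcal Q_{\alpha,U}$ that meet $S_\alpha$. For $\alpha\le0$, take the partition into singletons.
>    - (d) Set $r_{\alpha,v}=f_\alpha[\mathcal Q_{\alpha,V_i}]-f_\alpha[\mathcal Q_{\alpha,U}]$.

**Example III.4.** Consider the last iteration for the five-user source of [1, Example III.2], where $H(V)=10$, $U=\{2,3,4,5\}$ and $v=1$. The lifetimes are $(0,7]$ for $\{2\}$ and $\{3\}$, $(0,4]$ for $\{4\}$ and $\{5\}$, and $(4,7]$ for $\{4,5\}$. With user 4 representing $\{4,5\}$, formula (4) gives

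$$x_\alpha=\big(\alpha-6,\ \alpha-6,\ \tfrac34\alpha-1,\ \tfrac14\alpha-1\big),\qquad 4\le\alpha\le7 .$$

The thresholds $4z_j$ for $j=2,3,4,5$ are $6.5,\,6.5,\,6,\,6$. Thus user 1 joins $\{4,5\}$ when $\alpha$ passes $6$, and all users merge when it passes $6.5$, in agreement with [1].

### D. Complexity

**Theorem III.5.** *Let $f:2^V\to\mathbb R$ be a submodular function given by a value oracle, and let $\Phi$ be any ordering. The finest optimal partitions $\mathcal Q_{\alpha,V_i}$ and the CoordSatCap vector $r_\alpha$ can be found for all $i$ and all real $\alpha$ by $|V|-1$ weighted minimum-norm base computations, each on fewer than $3|V|$ elements. With $\mathrm{SFM}$ as defined after Theorem II.4, the total time is $O(|V|\cdot\mathrm{SFM}(|V|))$.*

*Proof.* Make $f$ nondecreasing as in Section III-B and run Algorithm 1. Suppose that the PSP of $U=V_{i-1}$ is known. By Lemmas III.2, III.3 and II.2, step (c) gives an optimal partition of $V_i$ for every $\alpha$.

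The critical points of $U$ and the numbers $mz_j$ cut $(0,\infty)$ into at most $2m$ intervals of the form $(a,a']$ or $(a,\infty)$. On each interval both $\mathcal Q_{\alpha,U}$ and $S_\alpha$ are constant, so step (c) returns one partition that is optimal throughout. By Lemma II.3, it is the finest optimal partition throughout. Joining adjacent intervals with equal partitions gives the PSP of $V_i$. Step (d) is correct by (3).

Steps (a), (c) and (d) take $O(n^2)$ operations and $O(n)$ evaluations of $f$, one for each distinct block. In step (b) we have $|E|\le3m-2$, and evaluating $\rho$ takes $O(1)$ evaluations of $f$ and $O(n)$ operations. Since $\mathrm{SFM}(3n)=O(\mathrm{SFM}(n))$, each of the $n-1$ iterations takes $O(\mathrm{SFM}(n))$ time. ∎

### E. Minimum Weighted Sum-rate Problem

**Corollary III.6.** *Let $f=H$, and let $\alpha^{(1)}$ be the largest critical point of $V$.*

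*(a) We have $R_{\rm ACO}(V)=\alpha^{(1)}$, attained by $r_{\alpha^{(1)}}$. If $H$ is integer-valued, then $R_{\rm NCO}(V)=\lceil\alpha^{(1)}\rceil$, attained by $r_{\lceil\alpha^{(1)}\rceil}$.*

*(b) Let $c\in\mathbb R^V$ satisfy $c_{\phi_1}\le\dots\le c_{\phi_n}$, and let $\alpha\ge\alpha^{(1)}$. Then $r_\alpha$ minimizes $\sum_jc_jy_j$ over the achievable vectors $y$ with $y(V)=\alpha$.*

*Proof.* If $y(V)=\alpha$, constraint (1) reads $y(V\setminus X)\le f_\alpha(V\setminus X)$. So the achievable vectors of sum $\alpha$ are the feasible vectors for which $V$ is tight. By Lemma II.1(a) and the existence of bases, such vectors exist exactly when $\{V\}$ is optimal, that is, when $\alpha\ge\alpha^{(1)}$. They are then precisely the bases, and $r_\alpha$ is one of them. By (3), $r_\alpha$ is integral when $H$ and $\alpha$ are. This proves (a).

For (b), summation by parts gives

$$\sum_jc_jy_j=c_{\phi_n}\alpha-\sum_{i<n}(c_{\phi_{i+1}}-c_{\phi_i})\,y(V_i).$$

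The claim follows because $y(V_i)\le\hat f_\alpha(V_i)=r_\alpha(V_i)$ for every $i$. ∎

Both models of CO, including the choice of a cheapest vector among those of minimum sum-rate, are therefore solved within the time of Theorem III.5.

## IV. Related Work

### A. The Earlier Proofs

Our outer loop, which adds one user at a time for all $\alpha$ simultaneously, is that of [1]. The proof of Theorem III.1 also starts from the same difference $r_\beta(B\setminus A)-r_\alpha(B\setminus A)$. In [1], both terms are identified with values of the Dilworth truncation through the structure of the PSP. We need only tightness at $\beta$ and feasibility at $\alpha$.

To reach the complexity bound, [1] then uses the theory of principal partitions for strong maps and a recursive search for critical points. A second form of that search is justified by a case analysis [1, Appendix C]. It is implemented by passing push-relabel distance labels between recursive calls [1, Appendix D]. Lemmas III.2 and III.3 replace all of these steps, and the algorithm of [10] is called unchanged.

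The closest earlier idea is Kolmogorov's [7]: keep the rate vector monotone in the parameter, so that each step is a parametric problem on a fixed ground set. His algorithm carries such a vector through the iterations and truncates its coordinates after each one. The extension to submodular functions in [1, Appendix E] has a non-strict strong map and uses its own recursive search, with a perturbation of the parameter. Here the vector (4) is written directly from the current PSP, so no monotonicity invariant has to be maintained. Every user also receives a positive weight, which is what allows Theorem II.4 to be applied.

### B. Other Sources

Growing one variable for each cluster during its lifetime is the pattern of the primal-dual method of Goemans and Williamson [12]. Distributing that growth among the members, and using the fact that new members only merge clusters, parallels the cost sharing of Jain and Vazirani [13]. Auxiliary nodes of the kind used in (5) are a familiar device in parametric flow models; see [14] for that setting. Minimum-norm bases were used to compute the PSP in [6], with $O(|V|^2)$ calls.

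## V. Conclusion

We have given short proofs of the strict strong map theorem and of the $O(|V|\cdot\mathrm{SFM}(|V|))$ bound of [1], under the same convention on $\mathrm{SFM}$. The proof reduces the PSP, and the rate vectors for all sum-rate estimates, to $|V|-1$ weighted minimum-norm bases.

The authors of [1] ask whether the minimum-norm algorithm can be made parametric. For computing the PSP, no such adaptation is needed. After coordinate $e$ is scaled by $w_e^{-1/2}$, step (b) of Algorithm 1 is a Euclidean nearest-point problem, to which Wolfe's algorithm [16] applies. We make no claim about the worst-case running time of that implementation.
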